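\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\st}{\operatorname{st}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{A support Oracle with polynomially many forward solves for nonlinear compressed sensing in planar Electrical Impedance Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing finds a sparse unknown from few measurements without searching through its possible supports. We prove a result of this kind for the fully nonlinear complete electrode model of Electrical Impedance Tomography in a simply connected planar Lipschitz domain. The conductivity is continuous, lies between known positive bounds, equals a known constant outside a fixed interior polygon, and is piecewise affine on a uniform bisection mesh of the polygon with $n$ vertices. Either its deviation from the constant or its gradient is $s$-sparse, with unknown support and signs. From the current-to-voltage matrix of any $p\ge Cs\log^6n$ electrodes, a deterministic algorithm recovers it with error at most $\exp(Cs\log^6n)\,\delta$, where $\delta$ is the noise level in an energy norm. The algorithm uses at most $(s\log n)^C\log(2/\delta)$ exact forward solves. It needs no initial guess, no small contrast and no restricted isometry property. Its support Oracle is the energy density of an extremal eigenvector of a weighted data residual. For $2\le s\le n^{1/4}$ and large $n$, an amplification of the noise by $\exp(cs\log n)$ is unavoidable, even when the support is known.
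\end{abstract}

\section{Introduction}

The theory of compressed sensing (CS) \cite{CRT,Donoho} rests on two facts. An $s$-sparse vector of $\R^n$ is determined by a number of linear measurements that depends only logarithmically on $n$. Moreover, it can be computed efficiently, although its support is one of $\binom ns$ possibilities. We ask whether both facts survive for the model
\[
\Lambda^\delta=\Phi(\sigma^\dag)+\text{noise},
\]
where $\Phi$ is the nonlinear and severely ill-posed forward map of Electrical Impedance Tomography (EIT).

Our starting point is the work of Lazzaro, Morigi and Ratti \cite{LMR}. They divide the problem between an \emph{Oracle}, which estimates the support from the data, and an optimization method, which finds the values. Their Oracle is a trained network and comes without a guarantee. Their error bound assumes that the Jacobian of $\Phi$ is bounded below on all of $\R^n$, which requires at least $n$ measurements. The undersampled regime, in which sparsity is really needed, is studied there by experiments.

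We construct an Oracle that provably works in this regime, together with a globally convergent method for the values. The setting is the complete electrode model in a simply connected planar Lipschitz domain. The conductivity is continuous, lies between known positive bounds, and equals $1$ outside a fixed interior polygon. Inside the polygon it is piecewise affine on a uniform bisection mesh with $n$ vertices.

The main result is Theorem \ref{thm:main}. It concerns conductivities that are piecewise affine on an \emph{unknown} coarsening of this mesh with at most $S$ triangles. For them, any $CS\log^5n$ electrodes suffice, and the number of forward solves is polynomial in $S$ and $\log n$ and linear in the number of required digits. Corollary \ref{cor:sparse} covers both sparsity models of \cite{LMR}, namely $s$ active vertices or $s$ triangles with nonzero gradient, with $Cs\log^6n$ electrodes. It gives the exact support when the noise is small enough compared with the smallest active value. The error is linear in the noise, with the factor $\exp(Cs\log^6n)$. By Proposition \ref{prop:lower}, for $2\le s\le n^{1/4}$ only the power of the logarithm and the constant in this factor can be improved.

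The method measures the data residual against the energy $\int|\nabla u|^2e^{-\psi}$, where $\psi$ is subharmonic. If $\Delta\psi$ is large wherever the conductivity has fine structure, this residual is comparable to a weighted maximum norm of the error, and a local search reduces it. We do not know where that structure is, so the search may fail. We prove that each failure is informative: the current with the largest residual then has a fixed fraction of its energy in a region where $\Delta\psi$ has to be increased. The Oracle increases $\Delta\psi$ and refines the mesh according to this energy. A counting argument shows that it is called only $O(S\log n)$ times.

\medskip
Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} introduces the model and the meshes. Section \ref{sec:residual} studies the weighted residual. Section \ref{sec:method} presents the algorithm and the main theorem, whose proof is in Appendix \ref{app}. Section \ref{sec:support} treats support estimation and the lower bound, and Section \ref{sec:concl} concludes.

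\section{Related works}\label{sec:related}

Blumensath \cite{Blu} proved recovery guarantees for nonlinear CS under restricted isometry and mild nonlinearity assumptions, and \cite{LMR} adapts his argument to a proximal gradient method. In linear CS there are decoders whose cost is polynomial in $s$ and $\log n$ \cite{GSTV}, but they use specially designed measurements.

For EIT with finitely many unknowns on a known partition, Lipschitz stability goes back to Alessandrini and Vessella \cite{AV}. Rondi \cite{Rondi} showed that the constant grows exponentially in a power of the number of unknowns. Lechleiter and Rieder \cite{LR} proved injectivity of the linearized electrode map, and Harrach \cite{H19} proved nonlinear stability, for an unquantified number of electrodes. Alberti, Aroua, Felisi and Santacesaria \cite{AAFS} recently showed that $O((\log C_{\rm Lip})^{d-1})$ quasi-uniform electrodes on an analytic boundary in dimension $d$ preserve a full-data Lipschitz estimate with constant $C_{\rm Lip}$. Alberti, Poletti, Sanna and Santacesaria \cite{APSS} proved that $2s+1$ random scalar measurements identify $s$-sparse unknowns almost surely. This is fewer data than we use, but their result gives neither stability nor an algorithm. They list globally convergent and stable sparse reconstruction from their measurements as an open direction.

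Global reconstruction methods include the scheme of \cite{AS}, the convex formulations of \cite{H23,ZZH}, and the monotonicity method of \cite{Garde}. They work with a known subspace, partition or family of inclusions. We know of no earlier method for nonlinear EIT with unknown support in which both the number of electrodes and the number of forward solves are proved to be polynomial in $s$ and $\log n$.

Several of our tools are classical. Combining monotonicity with localized potentials is the approach of \cite{Geb,HU13,H19}. We build the potentials from a first-order form of the equation, as in \cite{BU}, using H\"ormander's estimate \cite{Hor} in the manner of peak sections \cite{Tian}. Proposition \ref{prop:runge} combines the duality proof of quantitative Runge approximation \cite{RS} with nodal counting \cite{AM} and the relation between sign changes and growth of harmonic functions \cite{NPS}. The finite differences in Proposition \ref{prop:lower} are the usual obstruction to super-resolution \cite{D92}.

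\section{EIT Forward and Inverse models}\label{sec:model}

Let $\Omega\subset\R^2=\mathbb C$ be a bounded, simply connected Lipschitz domain, scaled so that $\operatorname{diam}\Omega\le1/2$. Fix a Lipschitz polygon $\omega_0$ and an open set $\omega$ with $\omega_0\Subset\omega\Subset\Omega$, and numbers $0<c_0<1<c_1$. A \emph{conductivity} is a Lipschitz function $\sigma\colon\Omega\to[c_0,c_1]$ that equals $1$ outside $\omega_0$.

The electrodes $E_1,\dots,E_p$, with $p\ge3$, are disjoint nonempty open arcs of $\partial\Omega$, numbered cyclically. They have known contact impedances $\zeta_j>0$. Let $\R^p_\diamond$ be the space of vectors with zero sum. For a current $I\in\R^p_\diamond$, the complete electrode model has a unique solution $(u^I_\sigma,U)\in H^1(\Omega)\times\R^p_\diamond$ \cite{SCI}, defined by
\begin{equation}\label{eq:cem}
a_\sigma((u,U),(v,V)):=\int_\Omega\sigma\nabla u\cdot\nabla v+\sum_{j=1}^p\frac1{\zeta_j}\int_{E_j}(u-U_j)(v-V_j)=I\cdot V
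\end{equation}
for all $(v,V)\in H^1(\Omega)\times\R^p$. The forward map is $\Phi(\sigma)I=U$, and $\Phi(\sigma)$ is a symmetric operator on $\R^p_\diamond$. We recall two standard properties.

\begin{prop}[Monotonicity, see \cite{HU15}]\label{prop:mono}
For conductivities $\sigma,\tau$ and $I\in\R^p_\diamond$,
\begin{equation}\label{eq:mono}
\int\frac\tau\sigma(\sigma-\tau)|\nabla u_\tau^I|^2\le I\cdot(\Phi(\tau)-\Phi(\sigma))I\le\int(\sigma-\tau)|\nabla u_\tau^I|^2 .
\end{equation}
Moreover $\|\nabla u_1^I\|_{L^2(\omega)}\le(1+c_1)\|\nabla u_\tau^I\|_{L^2(\omega)}$.
\end{prop}

\begin{proof}
By the Dirichlet principle, the middle term of \eqref{eq:mono} is the minimum over $(v,V)$ of
$a_\tau((v,V),(v,V))+\int(\sigma-\tau)|\nabla u_\tau^I+\nabla v|^2$.
Taking $(v,V)=0$ gives the upper bound. Dropping the electrode terms and minimizing pointwise gives the lower bound. For the last claim, subtract the equations for $1$ and $\tau$ and test with the difference of the solutions.
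\end{proof}

If $\nabla u_1^I=0$ in $\omega$, then $u_1^I$ is constant and $I=0$. We can therefore measure the noise in the energy norm. The datum is a symmetric operator $\Lambda^\delta$ with
\begin{equation}\label{eq:noise}
\|\Lambda^\delta-\Phi(\sigma^\dag)\|_*\le\delta,\qquad
\|\Lambda\|_*:=\max_{I\ne0}\frac{|I\cdot\Lambda I|}{\int_\omega|\nabla u_1^I|^2}.
\end{equation}
Corollary \ref{cor:tank} passes to the spectral norm for the usual circular tank.

We now describe the unknowns. Let $\T_0$ be a conforming triangulation of $\omega_0$ with a compatible labeling for newest vertex bisection \cite{BDD,Ste}. The triangles of generation $g$ form a conforming triangulation $\T_g$. The finest one is $\T_G$, with $G\ge1$. It has $n$ vertices, so $G$ is comparable to $\log n$. Triangles are closed. For $T\in\T_g$ we put $h_T=h_02^{-g/2}$, where $h_0$ is chosen so that always $\operatorname{diam}T\le h_T$, and we fix one vertex $x_T$ of $T$.

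A \emph{mesh} is a conforming triangulation of $\omega_0$ by triangles from $\mathbb T=\T_0\cup\dots\cup\T_G$. The \emph{forest} $\F(\M)$ of a mesh consists of its triangles and their ancestors. We use the following known facts, with constants independent of $G$.
\begin{enumerate}
\item[(M1)] Shape regularity. There is $\kappa\in(0,1)$ such that each $T$ contains a disc of radius $\kappa h_T$. In any mesh containing $T$, a triangle $T'$ that meets $T$ has $h_{T'}\ge\kappa h_T$. A triangle, edge or vertex that does not meet $T$ has distance at least $\kappa h_T$ from it.
\item[(M2)] Overlay \cite{CKNS}. The union of the forests of two meshes is the forest of a mesh.
\item[(M3)] Closure \cite{BDD,Ste}. Let $\T_0\subset\mathcal A\subset\mathbb T$, with $\mathcal A$ closed under taking parents. There is a coarsest mesh $\M$ with $\mathcal A\subset\F(\M)$, and $\#\F(\M)\le C\#\mathcal A$.
\end{enumerate}
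We set
\[
T^+=\{z:\dist(z,T)<\kappa h_T/2\},\qquad a=100\kappa^{-4},\qquad B_T=B(x_T,8ah_T).
\]
The disc $B_T$ contains the discs of the children of $T$. We assume that $8ah_0\le\dist(\omega_0,\partial\omega)$. This is achieved by replacing $\T_0$ with a fixed uniform refinement, which does not change $\kappa$.

Let $\Sigma(\M)$ be the set of conductivities that are affine on each triangle of $\M$. Our sparse class is
\[
\Sigma_S=\bigcup_{\#\M\le S}\Sigma(\M),\qquad \#\T_0\le S\le\#\T_G.
\]
The \emph{a priori data} are $\Omega,\omega,\T_0,c_0,c_1$. Constants $C,c>0$ depend only on these. In particular, they do not depend on $n$, $S$, the electrodes or the impedances.

\section{A weighted residual for the EIT inverse problem}\label{sec:residual}

For a conductivity $\tau$, a weight $\psi\in C(\overline\Omega)$ and a symmetric operator $\Lambda$, define
\[
\|I\|_{\tau,\psi}^2=\int_\omega|\nabla u_\tau^I|^2e^{-\psi},\qquad
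\Res(\tau,\psi;\Lambda)=\max_{I\ne0}\frac{|I\cdot(\Phi(\tau)-\Lambda)I|}{\|I\|_{\tau,\psi}^2}.
\]
The residual $\Res$ is obtained from a generalized eigenvalue problem of order $p-1$, and it is nondecreasing in $\psi$. By \eqref{eq:mono}, $\Res(\tau,\psi;\Phi(\sigma))\le C\max|\sigma-\tau|e^\psi$. The aim of this section is a converse. We first show that arbitrary electrodes produce every interior field with exponential accuracy.

\begin{prop}\label{prop:runge}
There is $\gamma>0$, depending only on the a priori data, with the following property. If $\tau$ is a conductivity and $u\in H^1(\Omega)$ solves $\operatorname{div}(\tau\nabla u)=0$, then some current $I$ satisfies
\[
\int_\omega|\nabla u-\nabla u_\tau^I|^2\le Ce^{-2\gamma p}\int_\Omega|\nabla u|^2 .
\]
\end{prop}

\begin{proof}
Let $f$ be the component of $\nabla u|_\omega$ orthogonal in $L^2(\omega)^2$ to all the fields $\nabla u_\tau^I$. We must bound $\|f\|$. Let $(w,W)\in H^1(\Omega)\times\R^p_\diamond$ solve
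\[
a_\tau((w,W),(v,V))=\int_\omega f\cdot\nabla v\qquad\text{for all }(v,V).
\]
Testing with the solutions of \eqref{eq:cem} gives $W=0$. Testing with $(0,V)$ then gives $\int_{E_j}w=0$ for every $j$. Testing with $(w,0)$ gives $\|\nabla w\|_{L^2(\Omega)}\le\|f\|/c_0$.

Let $\Omega_t$ be the image of the disc of radius $t$ under a Riemann map $\Xi$ from the unit disc onto $\Omega$. Fix $t_0<t_1<t_2<1$ with $\overline\omega\subset\Omega_{t_0}$. Outside $\Omega_{t_0}$, the function $w$ is harmonic and satisfies a homogeneous Robin condition with bounded coefficient. It is therefore continuous up to the Lipschitz boundary $\partial\Omega$ \cite{Nit}. We claim that $w$ has at least $p-1$ zeros on $\partial\Omega_t$ for each $t\in[t_1,t_2]$.

If $w$ vanishes on an electrode, so does its weak normal derivative. Its extension by zero across that electrode is harmonic, so $w=0$ outside $\Omega_{t_0}$ and the claim holds. Otherwise $w$ takes both signs on every electrode. Choose points $y_j\in E_j$, $1\le j\le2\lfloor p/2\rfloor$, at which the signs alternate. Let $O_j$ be the component of $\{w\ne0\}$ in $\overline\Omega\setminus\Omega_t$ that contains $y_j$.

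Each $O_j$ meets $\partial\Omega_t$. If it did not, $w\one_{O_j}$ would belong to $H^1(\Omega)$, and testing with $(w\one_{O_j},0)$ would show that it vanishes. The sets $O_j$ are also distinct. Indeed, if $O_i=O_j$ with $i\neq j$, a crosscut of $\Omega$ in $O_i\setminus\overline{\Omega_t}$ joins $y_i$ to $y_j$. It separates the two cyclic neighbors $y_{i-1}$ and $y_{i+1}$. But these are joined by the connected set $O_{i-1}\cup\overline{\Omega_t}\cup O_{i+1}$, which misses the crosscut. Thus the curve $\partial\Omega_t$ meets at least $p-1$ distinct components, and the claim follows.

By interior estimates, and because it has a zero, $\vartheta\mapsto w(\Xi(te^{i\vartheta}))$ extends holomorphically to a fixed strip around $\R$, with bound $C\|f\|$. Every real $\vartheta$ has $p-1$ zeros within distance $2\pi$. Their pseudohyperbolic distances from $\vartheta$ in the strip are at most a constant less than $1$. Division by the corresponding Blaschke factors gives
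\[
|w|\le Ce^{-\gamma p}\|f\|\qquad\text{in }\Omega_{t_2}\setminus\Omega_{t_1}.
\]
Take $\xi\in C_c^\infty(\Omega_{t_2})$ equal to $1$ near $\overline{\Omega_{t_1}}$, and normalize $u$ to have mean zero. Then
\[
\|f\|^2=\int_\omega f\cdot\nabla(\xi u)=\int_\Omega\tau\nabla w\cdot\nabla(\xi u)
=-\int_\Omega w\,(2\nabla\xi\cdot\nabla u+u\Delta\xi)\le Ce^{-\gamma p}\|f\|\,\|\nabla u\|_{L^2(\Omega)}.\qedhere
\]
\end{proof}

For a real vector field $X$ put $\mathcal D_\tau X=\operatorname{div}X+\nabla\log\tau\cdot X-i\operatorname{curl}X$. This expression vanishes exactly when $X$ is the gradient of a solution. The next result corrects an approximate solution in a weighted norm.

\begin{prop}\label{prop:dbar}
Let $\tau$ be a conductivity. Let $\psi\in C^\infty(\overline\Omega)$ satisfy $\Delta\psi>0$, $\Delta\psi\ge4|\nabla\log\tau|^2$ and $\osc_\Omega\psi\le\gamma p$. If $X$ and $\mathcal D_\tau X$ are in $L^2(\Omega)$, then some current $I$ satisfies
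\[
\int_\omega|\nabla u_\tau^I-X|^2e^{-\psi}\le C\int_\Omega\frac{|\mathcal D_\tau X|^2}{\Delta\psi}e^{-\psi}+Ce^{-\gamma p}\int_\Omega|X|^2e^{-\psi}.
\]
\end{prop}

\begin{proof}
Identify a field $Y$ with $Y_1-iY_2$, so that $\mathcal D_\tau Y=2\bar\partial Y+\nabla\log\tau\cdot Y$. H\"ormander's theorem in one variable \cite{Hor,Ber} gives a linear operator $\mathcal K$ with
\[
2\bar\partial\mathcal Kg=g,\qquad\int_\Omega|\mathcal Kg|^2e^{-\psi}\le\int_\Omega\frac{|g|^2}{\Delta\psi}e^{-\psi}.
\]
The map $Y\mapsto\mathcal K(\mathcal D_\tau X-\nabla\log\tau\cdot Y)$ is a contraction of $L^2(\Omega,e^{-\psi})$ with constant $1/2$. Its fixed point satisfies $\mathcal D_\tau Y=\mathcal D_\tau X$ and $\int|Y|^2e^{-\psi}\le4\int|\mathcal D_\tau X|^2e^{-\psi}/\Delta\psi$. Since $\Omega$ is simply connected, $X-Y=\nabla u$ for a solution $u\in H^1(\Omega)$. Apply Proposition \ref{prop:runge} to $u$. Inserting the weight costs a factor of at most $e^{\gamma p}$.
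\end{proof}

Our weights are built from logarithmic potentials. Fix a smooth radial function $0\le\chi\le1$, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. For $0<t\le r$ put
\[
\chi_{x,r}=\chi\Big(\frac{\cdot-x}r\Big),\qquad
\Gamma_{x,t}(z)=\tfrac12\log(|z-x|^2+t^2),\qquad
\Gamma_{x,t,r}=\chi_{x,r}\,(\Gamma_{x,t}-\Gamma_{x,r}).
\]
Both potentials are radial about $x$, and their gradients are at most $C/(|z-x|+t)$. We have $\log(t/r)\le\Gamma_{x,t,r}\le0$. If $x\in\Omega$ and $t\le1/2$, then $\log t\le\Gamma_{x,t}\le0$ in $\Omega$. Direct computation gives
\begin{equation}\label{eq:lap}
\Delta\Gamma_{x,t}=\frac{2t^2}{(|z-x|^2+t^2)^2},\qquad
\Delta\Gamma_{x,t,r}\ge\one_{B(x,r/2)}\Delta\Gamma_{x,t}-\frac C{r^2}\one_{B(x,r)}.
\end{equation}

Let $A$ and $N$ be large parameters, and put $L=\log N$ and $\epsilon_T=N^{-2}h_T$. We say that $\psi\in C^\infty(\overline\Omega)$ is \emph{adapted} to a mesh $\M$ if $\Delta\psi>0$ in $\overline\Omega$, $\osc_\Omega\psi\le\gamma p/2$, and the following hold for each $T\in\M$ and each vertex $v$ of $T$:
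\begin{enumerate}
\item[(W1)] $\Delta\psi\ge AL/(|z-v|^2+\epsilon_T^2)$ in $T^+$;
\item[(W2)] $|\nabla\psi|\le N^4/h_T$ in $T^+$;
\item[(W3)] in $B(v,4\epsilon_T)$, $\psi$ differs by at most $1$ from a function of $|z-v|$.
\end{enumerate}
Every $\tau\in\Sigma(\M)$ has $|\nabla\log\tau|\le C/h_T$ in $T$. Hence (W1) implies $\Delta\psi\ge8|\nabla\log\tau|^2$ for large $N$.

\begin{prop}\label{prop:key}
There are constants $q,A,N_0$, depending only on the a priori data, with the following property. Let $N\ge N_0$ and $p\ge L^2$, and let $\psi$ be adapted to $\M$. Then
\[
\max_\Omega|\sigma-\tau|e^\psi\le N^q\,\Res(\tau,\psi;\Phi(\sigma))\qquad\text{for all }\sigma,\tau\in\Sigma(\M).
\]
\end{prop}

\begin{proof}
In this proof $C$ and $c$ do not depend on $A$ or $N$. Let $d=\sigma-\tau\neq0$. After adding a constant to $\psi$, we may assume that $\max|d|e^\psi=1$. Let the maximum be attained at $z_0\in T\in\M$, and let $v$ be a vertex of $T$ nearest to $z_0$. Write $\epsilon=\epsilon_T$.

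\emph{Step 1: $|z_0-v|>\epsilon$.} Let $\bar\psi(t)$ be the mean of $\psi$ on $\partial B(v,t)$. This function is increasing, and $\bar\psi(2\epsilon)-\bar\psi(\epsilon)\ge cAL$ by (W1). By (W3), $|\psi(z)-\bar\psi(|z-v|)|\le2$ for $|z-v|\le4\epsilon$.

Suppose that $|z_0-v|\le\epsilon$. Take a segment of length $4\epsilon$ in $T$ that starts at $v$ and contains $z_0$. Since $d$ is affine on it, one of its points $z_1$ at distance $2\epsilon$ or $4\epsilon$ from $v$ has $|d(z_0)|\le3|d(z_1)|$. Then $1\le3e^{\psi(z_0)-\psi(z_1)}\le3e^{4-cAL}$, which is false for large $N$.

\emph{Step 2: near $z_0$, $d$ has essentially one sign.} Put $\rho=c|z_0-v|$. For small $c$, shape regularity shows that $B(z_0,2\rho)$ lies in $T^+$, contains no vertex, and meets at most one edge. Also $\rho\le h_T/4$. By Step 1 and (W1), $\Delta\psi\ge cAL/\rho^2$ in this disc.

Let $\ell_1,\ell_2$ be the affine pieces of $d$ in the disc, taken equal if there is no edge. Put $\mu_j=\sup_{B(z_0,2\rho)}|\ell_j|$, and number the pieces so that $\mu_2\le\mu_1$. We claim that
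\begin{equation}\label{eq:small}
|\ell_2|e^\psi\le CN^{-cA}\qquad\text{in }B(z_0,\rho).
\end{equation}
Assume $\mu_2>0$, and let $z\in B(z_0,\rho)$. On $\partial B(z,\rho)$ we have
\[
-\psi\ge\log|d|\ge\log\mu_2+\log\frac{|\ell_1|}{\mu_1}+\log\frac{|\ell_2|}{\mu_2}.
\]
The mean of $\log|\alpha+\beta\cos\vartheta|$ is at least $\log(\max(|\alpha|,|\beta|)/2)$. So each of the last two terms has mean at least $-\log8$ on the circle. The mean of $\psi$ is at least $\psi(z)+cAL$. This proves \eqref{eq:small}.

For large $N$, \eqref{eq:small} gives $|\ell_2(z_0)|<|d(z_0)|$. Hence there is an edge, and $z_0$ lies strictly on the side of $\ell_1$. Let $\pm$ be the sign of $d(z_0)$, and put $\tilde d=\pm d$. Since $\ell_1-\ell_2$ vanishes on the edge, $\tilde d=\max(\pm\ell_1,\pm\ell_2)$ in the disc.

Put $t=N^{-4}h_T/4$, so that $8t\le\rho$ for large $N$. In $B(z_0,4t)$, (W2) gives $|\psi-\psi(z_0)|\le1$, and therefore $\pm\ell_1\le e\,\tilde d(z_0)$. This bounds the gradient of $\ell_1$ and yields $\pm\ell_1\ge\tilde d(z_0)/2$ in $B(z_0,t)$. In summary,
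\begin{equation}\label{eq:sign}
\tilde de^\psi\ge\tfrac16\ \text{ in }B(z_0,t),\qquad
\tilde de^\psi\ge-CN^{-cA}\ \text{ in }B(z_0,\rho),\qquad
\tilde de^\psi\ge-1\ \text{ in }\Omega.
\end{equation}

\emph{Step 3: a localized potential.} For a large constant $Q$ and a small constant $c'$, let
\[
\psi'=\psi+c'AL\,\chi_{z_0,\rho}+Q\,\Gamma_{z_0,t,\rho}.
\]
By \eqref{eq:lap}, for large $N$ we have $\Delta\psi'\ge\frac12\Delta\psi$ everywhere and $\Delta\psi'\ge Q/(2t^2)$ in $B(z_0,t)$. Also $\osc\psi'\le\gamma p$, because $p\ge L^2$.

Put $V=\int_{B(z_0,t/2)}e^{-\psi'}$. In $B(z_0,t)$, the function $\psi'$ differs by at most $1$ from an increasing radial function. Hence $\int_{B(z_0,t)}e^{-\psi'}\le4e^2V$. The field $X=(\chi_{z_0,t},0)$ satisfies $|\mathcal D_\tau X|\le C/t$. Proposition \ref{prop:dbar} gives $u=u_\tau^I$ with
\[
\int_\omega|\nabla u-X|^2e^{-\psi'}\le C(Q^{-1}+e^{-\gamma p})V\le V/4 .
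\]
The last inequality fixes $Q$, independently of $A$. It follows that $B(z_0,t)$ carries a fraction at least $c$ of $\int_\omega|\nabla u|^2e^{-\psi'}$. Rescale $I$ so that this integral equals $N^{-c'A}$.

We have $\psi'\le\psi+c'AL$ everywhere, $\psi'=\psi$ outside $B(z_0,\rho)$, and $\psi'\ge\psi+c'AL-4QL$ in $B(z_0,t)$. Therefore
\[
\|I\|_{\tau,\psi}\le1,\qquad
\int_{\omega\setminus B(z_0,\rho)}|\nabla u|^2e^{-\psi}\le N^{-c'A},\qquad
\int_{B(z_0,t)}|\nabla u|^2e^{-\psi}\ge cN^{-4Q}.
\]

\emph{Step 4: conclusion.} Use the first inequality of \eqref{eq:mono} if $\tilde d=d$, and the second otherwise. With \eqref{eq:sign} we obtain
\[
|I\cdot(\Phi(\tau)-\Phi(\sigma))I|\ge\frac{c_0}{c_1}\int\tilde d_+|\nabla u|^2-\frac{c_1}{c_0}\int\tilde d_-|\nabla u|^2\ge cN^{-4Q}-CN^{-cA}.
\]
Choose $A$ and then $N_0$ so that the right side is at least $N^{-4Q-1}$. The result holds with $q=4Q+1$.
\end{proof}

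\begin{rem}
Proposition \ref{prop:key} requires a weight adapted to a mesh for the unknown conductivity. An algorithm does not know such a mesh, and the rest of the argument deals with this difficulty.
\end{rem}

\section{An Oracle-based adaptive method}\label{sec:method}

Let $q$ and $A$ be as in Proposition \ref{prop:key}. Let $A_1,A_2,A_3$ be large constants, chosen in this order and depending only on the a priori data. Let $N$ be the smallest power of $2$ with $N\ge A_3SG^2$, and set
\[
L=\log N,\quad J=2\log_2N,\quad q_1=q+5,\quad H=4(q_1+1)L,\quad k=A_1L,\quad K=A_2L^2.
\]

The state of the algorithm consists of a conductivity $\tau$, a level $\lambda\in\R$, and a counter $m_T\ge0$ for each $T\in\mathbb T$. The counter of a child never exceeds that of its parent. The current mesh $\M$ is the coarsest one whose forest contains every $T$ with $m_T\ge1$. The current weight is
\begin{equation}\label{eq:psi}
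\psi=\lambda+\sum_{T\in\F(\M)}\big(kW_T+Km_T\Gamma_{x_T,h_T}\big),\qquad
W_T=\sum_{v\text{ vertex of }T}\ \sum_{j=0}^J\Gamma_{v,2^{-j}h_T}.
\end{equation}
The terms $W_T$ make $\psi$ adapted to $\M$. The other terms keep a reserve of Laplacian for structure that has not yet been found. We abbreviate $\Res(\tau,\psi)=\Res(\tau,\psi;\Lambda^\delta)$.

\medskip\noindent\textbf{Oracle$(\tau')$.} Take a current $I$ that attains $\Res(\tau',\psi)$, with $\|I\|_{\tau',\psi}=1$. Form the probability measure
\[
dP=\one_\omega|\nabla u^I_{\tau'}|^2e^{-\psi}\,dz,
\]
and replace every counter $m_T$ by $m_T+P(B_T)$.
\medskip

The values are found by a local search. For a vertex $x$ of $\M$, let $\varphi_x$ be its hat function and $\st(x)$ the union of the triangles containing it. Let $h_x$ be the least $h_T$ among these triangles. The \emph{patch} $\Pi_x$ is the union of the triangles of $\M$ that meet $\st(x)$. Choose a smooth function $\eta_x$ with
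\[
0\le\eta_x\le H,\qquad \eta_x=H\text{ on }\st(x),\qquad \operatorname{supp}\eta_x\subset\bigcup_{x\in T\in\M}T^+,\qquad |\nabla^j\eta_x|\le CHh_x^{-j}\quad(j=1,2).
\]
Choose also a number $w_x$ between $\frac1{10}\min_{\st(x)}e^{-\psi}$ and $\min_{\st(x)}e^{-\psi}$. For an interior vertex $x$, the set $\mathcal C_x$ of \emph{candidates} consists of the elements of $\Sigma(\M)$ of the form
\[
\tau+\sum_y\alpha_yw_y\varphi_y,\qquad\alpha_y\in e^{-H}\mathbb Z,\quad|\alpha_y|\le N^{q_1},
\]
where $y$ runs over the interior vertices of $\M$ in $\Pi_x$. There are boundedly many such $y$, so $1\le\#\mathcal C_x\le N^C$.

\medskip\noindent\textbf{Algorithm.} The input is $\Lambda^\delta$, $\delta$ and $S$. Start with $\tau=1$, $\lambda=-L$, $m_T=S$ for $T\in\T_0$, and $m_T=0$ otherwise. While $\delta e^{\lambda+H}\le N^{-2}$, perform the following \emph{round}.
\begin{enumerate}
\item If some candidate $\tau'$ has $\Res(\tau',\psi)>N^{q_1+1}$, call Oracle$(\tau')$ for one such $\tau'$ and end the round.
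\item For each interior vertex $x$, let $\tau^x$ minimize $\Res(\cdot,\psi+\eta_x)$ over $\mathcal C_x$. Define $\tau^+\in\Sigma(\M)$ by $\tau^+(x)=\tau^x(x)$.
\item If $\Res(\tau^+,\psi)>1/e$, call Oracle$(\tau^+)$. Otherwise replace $\tau$ by $\tau^+$ and $\lambda$ by $\lambda+1$.
\end{enumerate}
The output $\overline\sigma$ is the last $\tau$.
\medskip

We count the cost in exact arithmetic. A \emph{forward solve} is the solution of \eqref{eq:cem} for one conductivity and a basis of currents. Besides elementary operations, the algorithm integrates products of the resulting fields against explicit weights and solves eigenvalue problems of order $p-1$. Each such matrix of integrals, and each eigenvalue problem, counts as one operation.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:model}, the constants $A_1,A_2,A_3$ and $C$ can be chosen, depending only on the a priori data, so that the following holds. Take any configuration of
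\begin{equation}\label{eq:p}
p\ge CS\log^5n
\end{equation}
electrodes, any $\sigma^\dag\in\Sigma_S$, and any datum satisfying \eqref{eq:noise} with $0\le\delta\le1$.
\begin{enumerate}
\item The Oracle is called at most $CS\log n$ times, and every mesh $\M$ produced has at most $CS\log^2n$ triangles. A round takes at most $(S\log n)^C$ forward solves and other operations.
\item If $\delta>0$, the algorithm stops after at most $CS\log n+\log(1/\delta)$ rounds, and
\[
\|\overline\sigma-\sigma^\dag\|_{L^\infty}\le\exp(CS\log^5n)\,\delta .
\]
\item If $\delta=0$, then after $j$ rounds $\|\tau-\sigma^\dag\|_{L^\infty}\le\exp(CS\log^5n-j)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app}. We add three comments on the hypotheses.
\begin{enumerate}
\item The electrodes are fixed in advance and may all lie on a small part of the boundary. Their geometry enters only through the norm $\|\cdot\|_*$.
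\item The contrast $c_1/c_0$ is arbitrary. No sign or separation condition is imposed on $\sigma^\dag-1$, and inclusions may be nested.
\item The exponent in the cost is large, because the local search is exhaustive. The theorem makes no claim about practical speed or about the bit complexity of a forward solve.
\end{enumerate}

\section{Support Estimation for some explicit sparsity models}\label{sec:support}

We call $\sigma\in\Sigma(\T_G)$ \emph{$s$-sparse}, with $s\ge1$, in either of the following cases: $\sigma\ne1$ at no more than $s$ vertices, or $\nabla\sigma\ne0$ on no more than $s$ triangles. These are the priors behind the $\ell^1$ and total variation penalties in \cite{LMR}.

\begin{cor}\label{cor:sparse}
Let $\sigma^\dag$ be $s$-sparse, let $p\ge Cs\log^6n$, and assume \eqref{eq:noise} with $0<\delta\le1$. Given $s$, the algorithm computes, with at most $(s\log n)^C\log(2/\delta)$ forward solves and other operations, a conductivity $\overline\sigma$ with
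\[
\|\overline\sigma-\sigma^\dag\|_{L^\infty}\le\varepsilon:=\exp(Cs\log^6n)\,\delta .
\]
Let $I_{\mathcal O}$ be the set of vertices of $\T_G$ at which $|\overline\sigma-1|>\varepsilon$. It contains no vertex with $\sigma^\dag=1$, and it contains every vertex with $|\sigma^\dag-1|>2\varepsilon$. In particular, it is the exact support if all nonzero nodal values of $\sigma^\dag-1$ exceed $2\varepsilon$ in modulus.
\end{cor}

\begin{proof}
In both cases $\nabla\sigma^\dag\ne0$ on at most $Cs$ triangles of $\T_G$. Apply (M3) to these triangles, their ancestors and $\T_0$. The resulting mesh has at most $CsG$ triangles, and $\sigma^\dag$ is constant on each of them that is not in $\T_G$. Theorem \ref{thm:main} therefore applies with $S\le Cs\log n$. The claims on $I_{\mathcal O}$ follow from the triangle inequality.
\end{proof}

With the smallest admissible $p$, the data consist of $p(p-1)/2=O(s^2\log^{12}n)$ numbers. The problem is thus undersampled when $s\log^6n\ll\sqrt n$. For the circular geometry used in the experiments of \cite{LMR}, the noise may also be measured in the spectral norm $\|\cdot\|_2$.

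\begin{cor}\label{cor:tank}
Let $\Omega$ be a disc whose center lies in $\omega$. Suppose that the electrodes are equal and equally spaced, cover a fixed fraction of $\partial\Omega$, and have a fixed common impedance $\zeta$. There is $C'$, depending also on this fraction and on $\zeta$, such that $\|\Lambda\|_*\le e^{C'p}\|\Lambda\|_2$ for $p\ge C'$. Hence, for admissible $p$ comparable to $s\log^6n$, Corollary \ref{cor:sparse} holds under the assumption $\|\Lambda^\delta-\Phi(\sigma^\dag)\|_2\le\delta$, with a larger constant in $\varepsilon$.
\end{cor}

\begin{proof}
Norms without a subscript are in $L^2(\partial\Omega)$. Let $u=u_1^I$, and add a constant to $(u,U)$ so that $u$ has mean zero on $\partial\Omega$. Put $f=\partial_\nu u$ and $g=\sum_jU_j\one_{E_j}$. Then $\zeta f=g-u\one_{\cup E_j}$.

Let $\mathcal P$ be the projection onto the Fourier modes of order at most $p/2$. These coefficients of $g$ are the discrete Fourier coefficients of $U$ multiplied by factors comparable to $1/p$. Parseval's identity gives $\|g\|\le C'\|\mathcal Pg\|$. Also $\|u\|\le C'(\|\mathcal Pf\|+\|f\|/p)$. Hence
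\[
\|f\|\le C'(\|\mathcal Pf\|+\|u\|)\le C'\|\mathcal Pf\|+C'\|f\|/p .
\]
For large $p$ we absorb the last term. Separation of variables on a concentric disc in $\omega$ gives $\|\mathcal Pf\|\le e^{C'p}\|\nabla u\|_{L^2(\omega)}$. Since $|I|\le C'\|f\|$, the norm bound follows. Now run the algorithm with noise level $e^{C'p}\delta$. If this exceeds $1$, the output $\overline\sigma=1$ already satisfies the error bound.
\end{proof}

The noise amplification above is large. The next result shows that a perfect Oracle would not remove its exponential dependence on $s$.

\begin{prop}\label{prop:lower}
Let $2\le s\le c\sqrt n$. There is a set of $s$ vertices of $\T_G$ with the following property, for any electrodes. Suppose that a reconstruction method has error at most $\mathcal L\delta$ under \eqref{eq:noise}, for all small $\delta$ and all $\sigma^\dag\in\Sigma(\T_G)$ that equal $1$ at the other vertices. Then $\mathcal L\ge(c\sqrt n/s)^{s-1}$.
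\end{prop}

\begin{proof}
Inside a triangle of $\T_0$, the mesh $\T_G$ is an affine image of part of a periodic tiling by right isosceles triangles. Hence there are a vertex $x$ and a vector $b$, with $|b|\le Cn^{-1/2}$, such that the functions $\varphi_x(\cdot-jb)$, $0\le j<s$, are distinct interior hat functions supported in that triangle. Put
\[
d=\sum_{j=0}^{s-1}(-1)^j\binom{s-1}j\varphi_x(\cdot-jb).
\]
Since $u=u_1^I$ is harmonic, the derivatives of order $s-1$ of $|\nabla u|^2$ are bounded in $\omega_0$ by $C^s(s-1)!\int_\omega|\nabla u|^2$. Moving the finite difference onto $|\nabla u|^2$ gives
\[
\Big|\int d\,|\nabla u|^2\Big|\le(Cs/\sqrt n)^{s-1}\int_\omega|\nabla u|^2 .
\]
By \eqref{eq:mono}, $\|\Phi(1+td)-\Phi(1)\|_*\le\delta:=2t(Cs/\sqrt n)^{s-1}$ for small $t>0$. Thus $\Phi(1)$ is an admissible datum for both $1$ and $1+td$. It follows that $t\le\|td\|_{L^\infty}\le2\mathcal L\delta$.
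\end{proof}

\section{Conclusions}\label{sec:concl}

For planar, piecewise affine conductivities with a known constant boundary layer, the support Oracle sought in \cite{LMR} can be realized without training. It is an eigenvector computation that alternates with the reconstruction of the values. The number of electrodes is nearly linear in the sparsity, and the number of forward solves is polynomial in the sparsity and in $\log n$.

Several questions remain open here. We use the whole current-to-voltage matrix, and we do not know whether a similar method works with $O(s\log n)$ preassigned scalar measurements. We do not claim that the number of electrodes is optimal. The proof uses the continuity of the conductivity in Propositions \ref{prop:dbar} and \ref{prop:key}, and it uses the dimension two throughout Section \ref{sec:residual}. A practical version would have to replace the exhaustive local search by a cheaper step.

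\appendix
\section{Appendix}\label{app}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Write $\Res^\dag(\tau,\psi)=\Res(\tau,\psi;\Phi(\sigma^\dag))$. Until Step 5, the constants $C,c$ do not depend on $A_1,A_2,A_3$. We make $N$ as large as needed by increasing $A_3$. The constant in \eqref{eq:p} is chosen last.

Every weight $\psi'$ used in a round is at most $\lambda+H$. By Proposition \ref{prop:mono} and the stopping rule, for every conductivity $\tau'$,
\begin{equation}\label{eq:pert}
|I\cdot(\Lambda^\delta-\Phi(\sigma^\dag))I|\le C\delta e^{\lambda+H}\|I\|^2_{\tau',\psi'}\le N^{-1}\|I\|^2_{\tau',\psi'}.
\end{equation}
So the noise changes each quotient in the definition of the residual by at most $1/N$.

Fix a mesh $\M^\dag$ with $\#\M^\dag\le S$ and $\sigma^\dag\in\Sigma(\M^\dag)$. For $T\in\F(\M^\dag)$, let $\nu_T\ge1$ be the number of triangles of $\M^\dag$ contained in $T$. In each generation these numbers sum to at most $S$. Therefore
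\begin{equation}\label{eq:E}
\mathcal E:=\sum_{T\in\F(\M^\dag)}\min(m_T,\nu_T+1)\le2S(G+1).
\end{equation}
We prove by induction that, initially and after each round,
\begin{equation}\label{eq:ind}
\tau\in\Sigma(\M),\qquad\Res^\dag(\tau,\psi)\le2,\qquad\mathcal E\ge\theta\cdot(\text{number of Oracle calls so far}).
\end{equation}
The constant $\theta>0$ is defined in Step 2. It depends only on the constants of Propositions \ref{prop:mono} and \ref{prop:dbar}. Initially $\psi\le-L$, and \eqref{eq:ind} follows from \eqref{eq:mono}.

Assume \eqref{eq:ind} for the current state. By \eqref{eq:E}, there have been at most $CSG$ calls. The discs $B_T$ of one generation have bounded overlap, so each call adds at most $CG$ to the sum of the counters. Together with (M3), this gives
\begin{equation}\label{eq:size}
S+\#\F(\M)+\sum_{T\in\mathbb T}m_T\le CSG^2\le N.
\end{equation}

\medskip\noindent\emph{Step 1: the unresolved region and two auxiliary weights.}
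Call $T\in\F(\M^\dag)$ \emph{saturated} if $m_T\ge\nu_T$. All triangles of $\T_0$ are saturated, and every saturated triangle belongs to $\F(\M)$. Call $T\in\M^\dag$ \emph{missing} if $T\notin\F(\M)$. A missing triangle is not saturated, and we denote its smallest saturated ancestor by $\hat T$. Let $\mathcal H$ be the set of these ancestors, and put
\[
D(r)=\bigcup_{R\in\mathcal H}B(x_R,rh_R),\qquad
\Theta=\sum_{R\in\mathcal H}\frac{m_R}{h_R^2}\one_{B(x_R,4ah_R)}.
\]
Then $D(4a)\subset\omega$. By \eqref{eq:lap} and \eqref{eq:psi}, $\Delta\psi\ge cK\Theta$.

Let $\M^\oplus$ be the overlay of $\M$ and $\M^\dag$. Each of its triangles belongs to $\M$ or is missing. A triangle of $\M$ that does not meet $D(5)$ contains no missing triangle, so $\sigma^\dag$ is affine on it.

The following weights move part of the reserve of Laplacian onto the missing triangles. They are used only in the proof:
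\[
\tilde\psi=\psi+k\sum_{T\text{ missing}}\ \sum_{v\text{ vertex of }T}\ \sum_{j=0}^J\Gamma_{v,\,2^{-j}h_T,\,4h_{\hat T}},\qquad
\hat\psi=\tilde\psi-H\sum_{R\in\mathcal H}\chi_{x_R,2ah_R}.
\]
We have $\tilde\psi=\psi$ outside $D(5)$, $\hat\psi=\psi$ outside $D(2a)$, and $\hat\psi\le\tilde\psi-H$ in $D(a)$. For $A_2\ge A_1$ and large $N$, \eqref{eq:size} gives
\begin{equation}\label{eq:range}
\lambda-Z\le\hat\psi\le\tilde\psi\le\psi\le\lambda,\qquad Z=CKSG^2(G+L).
\end{equation}
Since $S\le Cn$, we have $L=O(\log n)$ and $Z=O(S\log^5n)$ once $A_1,A_2,A_3$ are fixed. We choose the constant in \eqref{eq:p} so that $Z+H\le\gamma p/2$ and $p\ge L^2$.

For each $R\in\mathcal H$, at most $\nu_R\le m_R$ missing triangles have $\hat T=R$. By \eqref{eq:lap}, the negative contributions to $\Delta(\tilde\psi-\psi)$ and to $\Delta(\hat\psi-\psi)$ are thus at most $C(kJ+H)\Theta$. If $A_2$ is large compared with $A_1$, it follows that
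\begin{equation}\label{eq:sub}
\Delta\tilde\psi,\ \Delta\hat\psi\ \ge\ \tfrac12\Delta\psi+k\sum_{T\text{ missing}}\one_{T^+}\Delta W_T .
\end{equation}
We claim that $\tilde\psi$ and all the weights $\tilde\psi+\eta_x$ are adapted to $\M^\oplus$.

For (W1), let $v$ be a vertex of a triangle $T$ and let $z\in T^+$. One of the radii $2^{-j}h_T$ is comparable to $|z-v|+\epsilon_T$, so $\Delta W_T(z)\ge c/(|z-v|^2+\epsilon_T^2)$. For large $A_1$ this first gives $|\Delta\eta_x|\le\frac14\Delta\psi$. It then gives (W1), by \eqref{eq:psi} and \eqref{eq:sub}.

For (W2) and (W3), note that $\tilde\psi-\lambda$ is a combination of radial functions whose coefficients sum to at most $CKN$. Each of them is centered at a vertex $y$ of some $R\in\F(\M^\oplus)$ and has gradient at most $C/(|z-y|+N^{-2}h_R)$. Let $T\in\M^\oplus$ and $z\in T^+$. If $y\notin T$, then $|z-y|\ge\kappa h_T/2$ by (M1). If $y\in T$, then $h_R\ge\kappa h_T$, because $R$ contains a triangle of $\M^\oplus$ with vertex $y$. Hence
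\[
|\nabla\tilde\psi|\le CKN^3/h_T\le N^4/(2h_T)\qquad\text{in }T^+.
\]
In $B(v,4\epsilon_T)$, the terms with $y=v$ are radial, and the others have total oscillation at most $CKN^{-1}\le1/2$.

Finally, suppose that $T^+$ meets $\operatorname{supp}\eta_x$. By (M1), the triangle of $\M$ that contains $T$ meets $\st(x)$. So $h_T\le Ch_x$ and $|\nabla\eta_x|\le CH/h_T$. Adding $\eta_x$ therefore preserves (W2) and (W3), and the claim is proved. The same estimates show that $\psi$ is adapted to $\M$.

Since $\Res^\dag(\tau,\tilde\psi)\le\Res^\dag(\tau,\psi)\le2$, Proposition \ref{prop:key} on $\M^\oplus$ gives
\begin{equation}\label{eq:err}
|\sigma^\dag-\tau|\le2N^qe^{-\tilde\psi}.
\end{equation}
Moreover $\sum_yw_y\varphi_y\le e^{-\psi}\le e^{-\tilde\psi}$. So every candidate $\tau'$, and also $\tau'=\tau^+$, satisfies
\begin{equation}\label{eq:errc}
|\sigma^\dag-\tau'|\le2N^{q_1}e^{-\tilde\psi}.
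\end{equation}

\medskip\noindent\emph{Step 2: a large residual is localized.}
Let $(\psi^*,r)$ be either $(\tilde\psi,5)$ or $(\hat\psi,2a)$. Let $\tau'\in\Sigma(\M)$, and suppose that $d'=\sigma^\dag-\tau'$ satisfies $|d'|\le\alpha e^{-\psi^*}$. Write $u^I=u^I_{\tau'}$ and
\[
\B(I,I')=I\cdot(\Phi(\tau')-\Phi(\sigma^\dag))I',\qquad\|I\|=\|I\|_{\tau',\psi},\qquad\|I\|_D^2=\int_{D(2r)}|\nabla u^I|^2e^{-\psi}.
\]
We claim that, for every current $I$,
\begin{equation}\label{eq:split}
|\B(I,I)|\le C_1\Big(\int_{\omega\setminus D(r)}|d'||\nabla u^I|^2+\alpha\|I\|_D^2+\Res^\dag(\tau',\psi)\,\|I\|\,\|I\|_D\Big),
\end{equation}
where $C_1$ depends only on the constants of Propositions \ref{prop:mono} and \ref{prop:dbar}.

Let $\xi=\max_{R\in\mathcal H}\chi_{x_R,2rh_R}$, with $\xi=0$ if $\mathcal H$ is empty. This function equals $1$ in $D(r)$ and vanishes outside $D(2r)$. For large $K$ it satisfies $|\nabla\xi|^2\le C\Theta\le\Delta\psi^*$. The field $X=\xi\nabla u^I$ has $|\mathcal D_{\tau'}X|=|\nabla\xi||\nabla u^I|$. This vanishes almost everywhere outside $D(2r)\setminus D(r)$, and on that set $\psi^*=\psi$.

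By \eqref{eq:range} and \eqref{eq:sub}, Proposition \ref{prop:dbar} applies to $\tau'$ and $\psi^*$. It gives a current $I_1$ with
\[
\int_\omega|\nabla u^{I_1}-X|^2e^{-\psi^*}\le C(1+e^{Z-\gamma p})\|I\|_D^2\le C\|I\|_D^2 .
\]
Since $e^{-\psi}\le e^{-\psi^*}$, we get $\|I_1\|\le C\|I\|_D$. For $I_2=I-I_1$ we have $\nabla u^{I_2}=(1-\xi)\nabla u^I-(\nabla u^{I_1}-X)$. By \eqref{eq:mono},
\[
|\B(I_2,I_2)|\le C\int|d'||\nabla u^{I_2}|^2\le C\int_{\omega\setminus D(r)}|d'||\nabla u^I|^2+C\alpha\|I\|_D^2 .
\]
The symmetric form $\B$ has norm $\Res^\dag(\tau',\psi)$ with respect to $\|\cdot\|$, and $\B(I,I)=\B(I_2,I_2)+\B(I_1,2I-I_1)$. This proves \eqref{eq:split}.

The first two terms in the parentheses of \eqref{eq:split} sum to at most $2\alpha\|I\|^2$. Suppose that $\Res^\dag(\tau',\psi)\ge\max(8C_1\alpha,4/N)$, and let $I$ be the current chosen by Oracle$(\tau')$. By \eqref{eq:pert}, $|\B(I,I)|\ge\Res^\dag(\tau',\psi)-2/N\ge\frac12\Res^\dag(\tau',\psi)$. Then \eqref{eq:split} forces $\|I\|_D\ge1/(4C_1)$. With $\theta=(4C_1)^{-2}$, we have shown that
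\begin{equation}\label{eq:alarm}
|\sigma^\dag-\tau'|\le\alpha e^{-\psi^*}\ \text{ and }\ \Res^\dag(\tau',\psi)\ge\max(8C_1\alpha,4/N)
\quad\Longrightarrow\quad P(D(4a))\ge\theta .
\end{equation}
By \eqref{eq:pert} and \eqref{eq:errc}, this applies to any call made in item 1 of the round, with $\psi^*=\tilde\psi$ and $\alpha=2N^{q_1}$.

\medskip\noindent\emph{Step 3: the local search succeeds away from the unresolved region.}
Suppose that no call is made in item 1. Then every candidate satisfies
\begin{equation}\label{eq:quiet}
\Res^\dag(\tau',\psi)\le2N^{q_1+1}.
\end{equation}
We need a bound for nodal values. If $f$ is affine on each triangle of $\M$ in $\st(y)$, then
\begin{equation}\label{eq:nodal}
|f(y)|\le CN^4w_y\max_{\st(y)}|f|e^\psi .
\end{equation}
To see this, let $z$ be a maximum point of $\psi$ in $\st(y)$, and put $z'=z+N^{-4}(y-z)$. By (W2), $e^{-\psi}\le10e\,w_y$ at both $z$ and $z'$. Now use $f(y)=f(z)+N^4(f(z')-f(z))$.

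Call a vertex $x$ of $\M$, interior or not, \emph{good} if $T^+\cap D(10)=\emptyset$ for every $T\in\M$ that meets $\Pi_x$. On all these triangles $\sigma^\dag$ is affine and $\tilde\psi=\psi$.

Let $x$ be a good interior vertex. By \eqref{eq:err} and \eqref{eq:nodal}, $|(\sigma^\dag-\tau)(y)|\le N^{q_1}w_y$ at each vertex $y$ in $\Pi_x$. Round $(\sigma^\dag-\tau)(y)/w_y$ toward zero to a number $\alpha_y\in e^{-H}\mathbb Z$. The resulting nodal values lie between those of $\tau$ and $\sigma^\dag$, so they define a candidate $\tau'\in\mathcal C_x$. It satisfies $|\sigma^\dag-\tau'|\le e^{-H-\psi}$ in $\Pi_x$.

By (M1), $\eta_x$ vanishes in $\omega_0\setminus\Pi_x$. With \eqref{eq:errc}, this gives
\[
|\sigma^\dag-\tau'|\le2N^{q_1}e^{-\psi-\eta_x}\qquad\text{outside }D(5).
\]
Apply \eqref{eq:split} with $(\psi^*,r)=(\tilde\psi,5)$ and $\alpha=2N^{q_1}$. Since $\eta_x=0$ in $D(10)$, we have $\|I\|_D\le\|I\|_{\tau',\psi+\eta_x}$. Also $\|I\|\le e^{H/2}\|I\|_{\tau',\psi+\eta_x}$. Using \eqref{eq:quiet}, we obtain
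\[
\Res^\dag(\tau',\psi+\eta_x)\le CN^{q_1+1}e^{H/2}.
\]
By \eqref{eq:pert}, the minimizer $\tau^x$ satisfies the same bound with a larger $C$. The bound remains true for the smaller weight $\tilde\psi+\eta_x$, which is adapted to $\M^\oplus$ and equals $\psi+H$ on $\st(x)$. Proposition \ref{prop:key} gives
\[
|\sigma^\dag-\tau^x|\le CN^{q+q_1+1}e^{-H/2}e^{-\psi}\qquad\text{in }\st(x).
\]
Recall that $e^{H/2}=N^{2q_1+2}$ and $q_1=q+5$. Thus \eqref{eq:nodal} yields
\begin{equation}\label{eq:good}
|\sigma^\dag(x)-\tau^+(x)|\le CN^{-2}w_x\le w_x/N .
\end{equation}

\medskip\noindent\emph{Step 4: a call in item 3 is also localized.}
Let $x$ be a vertex that is not good. Some $T\in\M$ meets $\Pi_x$ while $T^+$ meets $B(x_R,10h_R)$ for some $R\in\mathcal H$. The point $x_R$ is a vertex of $\M$. If $x_R\in T$, then $\kappa h_T\le h_R$, as in Step 1. Otherwise (M1) gives $\kappa h_T\le10h_R+\kappa h_T/2$. In both cases $h_T\le20h_R/\kappa$.

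Each triangle of $\st(x)$ is reached from $T$ in at most three steps between triangles that meet. By (M1), its points have distance from $x_R$ less than
\[
10h_R+\kappa h_T/2+4\kappa^{-3}h_T\le ah_R .
\]
Hence $\st(x)\subset D(a)$.

On a triangle of $\M$ whose vertices are all good, \eqref{eq:good} gives $|\sigma^\dag-\tau^+|\le N^{-1}e^{-\psi}$. Here we use that the error vanishes at boundary vertices. Every other triangle lies in $D(a)$, where \eqref{eq:errc} gives $|\sigma^\dag-\tau^+|\le2N^{q_1}e^{-H}e^{-\hat\psi}$. Thus
\[
|\sigma^\dag-\tau^+|\le N^{-1}e^{-\hat\psi}\qquad\text{in }\Omega .
\]
If the Oracle is called in item 3, then $\Res^\dag(\tau^+,\psi)\ge1/e-1/N$. For large $N$, \eqref{eq:alarm} applies with $\psi^*=\hat\psi$ and $\alpha=1/N$. We conclude that every call of the Oracle has $P(D(4a))\ge\theta$.

\medskip\noindent\emph{Step 5: induction, error and cost.}
Suppose that the round ends with a call. Each $R\in\mathcal H$ has an unsaturated child $R'\in\F(\M^\dag)$, namely the child that contains a missing $T$ with $\hat T=R$. Since $(4a+1)\sqrt2\le8a$, we have $B(x_R,4ah_R)\subset B_{R'}$. Since $m_{R'}<\nu_{R'}$ and $P(B_{R'})\le1$, the term of $R'$ in \eqref{eq:E} grows by exactly $P(B_{R'})$. Distinct $R$ have distinct children. So $\mathcal E$ grows by at least $P(D(4a))\ge\theta$.

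The call only enlarges the counters and the forest. Hence $\tau$ is still piecewise affine on the new mesh, and $\psi$ decreases pointwise because the potentials in \eqref{eq:psi} are nonpositive. Thus \eqref{eq:ind} is preserved.

If the round ends without a call, then $\Res^\dag(\tau^+,\psi+1)\le e(1/e+1/N)\le2$ by \eqref{eq:pert}. This completes the induction. The bounds on the number of calls and on the meshes follow from \eqref{eq:E}, \eqref{eq:ind} and \eqref{eq:size}.

Estimate \eqref{eq:err} uses only \eqref{eq:ind}, so it holds in every state, including the last. With \eqref{eq:range} it gives
\[
\|\sigma^\dag-\tau\|_{L^\infty}\le2N^qe^{Z-\lambda}.
\]
Each round without a call raises $\lambda$ by $1$. If $\delta>0$, there are at most $\log(1/\delta)$ such rounds, and at termination $e^{-\lambda}<N^2e^H\delta$. This proves the second statement. If $\delta=0$, then $\lambda\ge j-L-CSG$ after $j$ rounds, which proves the third.

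It remains to count the operations in a round. There are at most $CN$ vertices, with at most $N^C$ candidates each. A candidate requires one forward solve and two residuals. By (W2), each $w_y$ is found by sampling $\psi$ at $N^C$ points. The counters need not be stored for all of $\mathbb T$. We keep the at most $CSG$ measures $P$ and evaluate the counters from $\T_0$ downward, only for the triangles of the forest and their children. Since $N\le CS\log^2n$, a round costs at most $(S\log n)^C$ operations. \qed

\end{document}
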